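# LEVEL CLOSEDNESS VERSUS CONTINUITY: RESCALING THE OBJECTIVES OF PARAMETRIC QUASIOPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh, Khanh and Van derive well-posedness of parametric quasioptimization problems from upper 0-level closedness, with respect to the identity, of the difference $g(y,\lambda)-g(x,\lambda)$. This property does not force the objective $g$ to be semicontinuous. We ask whether a real objective having it everywhere can be made jointly continuous by strictly increasing changes of scale, one for each $\lambda$. We determine the metrizable decision spaces $X$ on which this is possible for all such objectives and all metrizable parameter spaces. They are the connected spaces and the locally compact σ-compact spaces. If lower semicontinuity is enough, they are the connected spaces and the σ-compact spaces. If the continuous rescaling must also retain all approximating sequences, they are the connected spaces and the compact spaces. No separability is needed in the connected case, so every Banach space is covered. Separability becomes necessary when "with respect to the identity" is dropped.

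**Keywords.** Quasioptimization, parametric well-posedness, level closedness, pseudocontinuity, approximating sequences, jointly continuous utility

**Mathematics Subject Classifications** 49K40, 90C31, 54F05, 91B16.

## 1 Introduction.

Morgan and Scalzo [11] proved well-posedness theorems for objectives $g(x,\lambda)$ that are only pseudocontinuous. Anh, Khanh and Van [1] extended them to quasiequilibrium, quasioptimization and bilevel problems by means of a weaker property. Their proof of [1, Theorem 4.1] uses pseudocontinuity only to check that
$$f_g(x,y,\lambda)=g(y,\lambda)-g(x,\lambda)$$
is upper 0-level closed with respect to (wrt) the identity map id of $R_+$.

Pseudocontinuous functions are known to be strictly increasing transforms of continuous ones (Scalzo [14]; see also Debreu [4]). The property used in [1] is more general, since it never compares values of $g$ at different parameters. Is it still continuity up to a change of scale, if the scale may depend on $\lambda$? And can the change of scale retain the approximating sequences, on which well-posedness is based?

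The answers depend on the decision space. Let $X$ be metrizable, and consider all metrizable $\Lambda$ and all real $g$ for which $f_g$ has the above property everywhere. Theorem 5.1 gives the following equivalences.

| Every such $g$ has a rescaling that is | if and only if $X$ is |
|---|---|
| lower semicontinuous | connected, or σ-compact |
| continuous | connected, or locally compact and σ-compact |
| continuous and retains approximating sequences | connected, or compact |

For instance, all three conclusions hold on $\ell_2$ and on $\ell_\infty$. All three fail once a single isolated point is added to either space.

The closest earlier work concerns jointly continuous utility functions, that is, parametric forms of the theorems of Eilenberg [6] and Debreu [4]. Mas-Colell [10] and Levin [9] obtained such functions on locally compact second countable spaces, and Back [2] allowed variable choice sets. Caterino and Ceppitelli [3] treat submetrizable $k_\omega$-spaces, which are again locally compact when metrizable. O'Callaghan [12] weakens the conditions on the parameter space and obtains joint continuity for discrete decision spaces. We use Levin's theorem for the locally compact case. To our knowledge, the three equivalences and the theorem for arbitrary connected spaces are new.

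We finish this section by recalling the problem. Section 2 introduces rescalings and treats the cases governed by compactness. Connected spaces are studied in section 3 and disconnected ones in section 4. Section 5 contains the classification and its consequences for quasioptimization.

Throughout, $X$ and $\Lambda$ are nonempty metrizable spaces, $d$ denotes a compatible metric, and $g:X\times\Lambda\to R$. We write lsc and usc for lower and upper semicontinuous. Given $K:X\times\Lambda\to2^X$, the problem $\mathrm{QOP}(g,K)$ asks, for each $\lambda$, for a point $x\in K(x,\lambda)$ such that
$$g(x,\lambda)\le g(y,\lambda)\quad\text{for all }y\in K(x,\lambda).$$

**Definition 1.1** [1] Let $\lambda_n\to\bar\lambda$. Points $x_n\in K(x_n,\lambda_n)$ form a corresponding *approximating sequence* if, for some $\varepsilon_n\to0^+$,
$$g(x_n,\lambda_n)\le\inf_{y\in K(x_n,\lambda_n)}g(y,\lambda_n)+\varepsilon_n .$$
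The problem is *well-posed at* $\bar\lambda$ if it has a solution at $\bar\lambda$ and each such sequence has a subsequence converging to a solution at $\bar\lambda$.

## 2 Order closed objectives and their rescalings.

We first name the two properties of [1, Definition 2.1], applied to $f_g$ at all points.

**Definition 2.1** The objective $g$ is *order closed wrt* id if, whenever $(x_n,y_n,\lambda_n)\to(x,y,\lambda)$ and $0\le\varepsilon_n\to0$,
$$[f_g(x_n,y_n,\lambda_n)+\varepsilon_n\ge0,\ \forall n]\ \Rightarrow\ [f_g(x,y,\lambda)\ge0].$$
It is *order closed* if this holds for $\varepsilon_n\equiv0$.

Write $x\prec_\lambda y$ for $g(x,\lambda)<g(y,\lambda)$, and $x\preceq_\lambda y$ for $g(x,\lambda)\le g(y,\lambda)$. A function $w$ is *isotone* if $x\preceq_\lambda y$ implies $w(x,\lambda)\le w(y,\lambda)$.

**Lemma 2.1** *Let $P=\{(x,y,\lambda):x\prec_\lambda y\}$.*

(i) *$g$ is order closed if and only if $P$ is open.*

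(ii) *$g$ is order closed wrt* id *if and only if each point of $P$ has a neighborhood on which $f_g$ has a positive lower bound.*

(iii) *If $X$ is connected, $g$ is order closed and $x\prec_\lambda y$, then $x\prec_\lambda z\prec_\lambda y$ for some $z$.*

*Proof.* Statements (i) and (ii) are the contrapositives of the definitions, because $f_g(x,y,\lambda)=-f_g(y,x,\lambda)$. In (iii), the nonempty open sets $\{z:z\prec_\lambda y\}$ and $\{z:x\prec_\lambda z\}$ cover $X$, so they meet. □

**Example 2.1** If $h$ is continuous and $\mu:\Lambda\to[1,\infty)$ and $\nu:\Lambda\to R$ are arbitrary, then $g=\mu h+\nu$ is order closed wrt id. For $X=\Lambda=[0,1]$ and $\nu$ the indicator of the irrationals, $g(x,\lambda)=x+\nu(\lambda)$ is neither lower nor upper pseudocontinuous.

**Definition 2.2** A bounded function $h:X\times\Lambda\to R$ is a *rescaling* of $g$ if, for all $x,y,\lambda$,
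$$h(x,\lambda)<h(y,\lambda)\iff x\prec_\lambda y .$$
It is *faithful* if, for each $\bar\lambda$ and $\varepsilon>0$, there are $\delta>0$ and a neighborhood $W$ of $\bar\lambda$ such that, for all $x,y\in X$ and $\lambda\in W$,
$$[g(x,\lambda)\le g(y,\lambda)+\delta]\ \Rightarrow\ [h(x,\lambda)\le h(y,\lambda)+\varepsilon].\tag{2.1}$$

Thus $h(\cdot,\lambda)$ is a strictly increasing function of $g(\cdot,\lambda)$. Boundedness is no restriction, since $h$ can be replaced by $\arctan h$.

**Lemma 2.2** *Let $h$ be a faithful rescaling of $g$.*

(i) *For every $K$, the problems $\mathrm{QOP}(g,K)$ and $\mathrm{QOP}(h,K)$ have the same solutions, and each approximating sequence for the first is one for the second.*

(ii) *If $h$ is continuous, then $g$ is order closed wrt* id.

*Proof.* (i) Solutions depend only on the relations $\preceq_\lambda$. If $\{x_n\}$ is approximating for $g$, the numbers $h(x_n,\lambda_n)-\inf_{y\in K(x_n,\lambda_n)}h(y,\lambda_n)$ are finite and nonnegative. They tend to $0$ by (2.1).

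(ii) For sequences satisfying the premise in Definition 2.1, (2.1) and continuity give $h(x,\lambda)\le h(y,\lambda)$. Hence $f_g(x,y,\lambda)\ge0$. □

**Remark 2.1** Both properties in Definition 2.1 pass from $g$ to $-g$. Suppose that $g$ has no rescaling that is lsc in $\lambda$, or has none that is usc in $\lambda$. Using $g$ and $-g$ on two disjoint copies of $\Lambda$, we get an objective that has neither.

We shall need the following result.

**Levin's theorem** [9] *Let $X$ be separable, metrizable and locally compact, and let $\Lambda$ be metrizable. Let $\preceq_\lambda$, $\lambda\in\Lambda$, be preorders on $X$ such that $\{(x,y,\lambda):x\preceq_\lambda y\}$ is closed. Then there is a continuous $h:X\times\Lambda\to[0,1]$ such that $h(x,\lambda)\le h(y,\lambda)$ whenever $x\preceq_\lambda y$, with strict inequality unless also $y\preceq_\lambda x$.*

**Proposition 2.1** *Let $g$ be order closed.*

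(i) *If $X$ is σ-compact, then $g$ has an lsc rescaling.*

(ii) *If $X$ is locally compact and σ-compact, then $g$ has a continuous rescaling.*

(iii) *If $X$ is compact and $g$ is order closed wrt* id*, then every continuous rescaling is faithful.*

*Proof.* (i) We use a sum of indicators, in the manner of Rader [13]. Intersect the members of a countable compact cover of $X$ with the closures of the members of a countable base. This gives compact sets $C_1,C_2,\dots$ such that, whenever $x\in U$ and $U$ is open, $x\in C_n\subseteq U$ for some $n$. By compactness and Lemma 2.1(i), the sets
$$O_n=\{(x,\lambda):z\prec_\lambda x\text{ for all }z\in C_n\}$$
are open. So $h=\sum_n2^{-n}\mathbf 1_{O_n}$ is lsc and isotone. If $x\prec_\lambda y$, choose $n$ with $x\in C_n\subseteq\{z:z\prec_\lambda y\}$. Then $(y,\lambda)\in O_n$ and $(x,\lambda)\notin O_n$, so $h(x,\lambda)<h(y,\lambda)$.

(ii) The space $X$ is separable, and Levin's theorem applies.

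(iii) Otherwise there are $\varepsilon>0$, $\lambda_n\to\bar\lambda$ and $x_n,y_n$ with
$$g(x_n,\lambda_n)\le g(y_n,\lambda_n)+1/n,\qquad h(x_n,\lambda_n)>h(y_n,\lambda_n)+\varepsilon .$$
We may assume that $x_n\to x$ and $y_n\to y$. The first inequality gives $x\preceq_{\bar\lambda}y$ and the second gives $h(x,\bar\lambda)>h(y,\bar\lambda)$, a contradiction. □

## 3 Connected decision spaces.

**Theorem 3.1** *Assume that*

(i) *$X$ is connected;*

(ii) *$g$ is order closed wrt* id.

*Then $g$ has a continuous faithful rescaling.*

Since $X$ need not have a countable dense subset, we first construct a substitute for one. An indexed family $(V_i)_{i\in I}$ of subsets of $\Lambda$ is *locally finite* if each point has a neighborhood meeting $V_i$ for only finitely many $i$. It is *σ-locally finite* if $I$ is a countable union of sets that index locally finite families.

**Definition 3.1** A *separating family* for $g$ consists of a σ-locally finite family $(V_i)_{i\in I}$ of open subsets of $\Lambda$ and points $z_i\in X$ such that, whenever $x\prec_\lambda y$, there is $i$ with $\lambda\in V_i$ and $x\prec_\lambda z_i\prec_\lambda y$.

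**Lemma 3.1** *Under the assumptions of Theorem 3.1, $g$ has a separating family.*

*Proof.* The metrizable space $\Lambda$ has a base $\mathcal W=\bigcup_m\mathcal W_m$ with each $\mathcal W_m$ locally finite [7, section 4.4]. We construct index sets $I_0\subseteq I_1\subseteq\cdots$ and attach to each index $i$ an open set $V_i$ and a function $g_i$ on $\Lambda$.

Begin with two auxiliary indices: $I_0=\{-,+\}$, $V_\pm=\Lambda$ and $g_\pm\equiv\pm\infty$. Given $I_n$, consider the quadruples $i=(j,l,W,k)$ with $j,l\in I_n$, $W\in\mathcal W$, $W\subseteq V_j\cap V_l$ and $k$ a positive integer, for which some $z\in X$ satisfies
$$g_j+1/k\le g(z,\cdot)\le g_l-1/k\quad\text{on }W.\tag{3.1}$$
Add them to $I_n$ to form $I_{n+1}$. For each new index $i$, choose one such point $z_i$, and put $V_i=W$ and $g_i=g(z_i,\cdot)$. Let $I=\bigcup_nI_n\setminus I_0$.

If $J,L\subseteq I_n$ index locally finite families, then so do the admitted quadruples in $J\times L\times\mathcal W_m\times\{k\}$, because $V_i=W\subseteq V_j\cap V_l$. By induction, $(V_i)_{i\in I}$ is σ-locally finite.

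Let $x\prec_\lambda y$, and put $G=\{g_i(\lambda):i\in I\cup I_0,\ \lambda\in V_i\}$. Suppose that $G$ misses the interval $(g(x,\lambda),g(y,\lambda))$. Then it misses $(c,c')$, where
$$c=\sup\{s\in G:s\le g(x,\lambda)\},\qquad c'=\inf\{s\in G:s\ge g(y,\lambda)\}.$$
By Lemma 2.1(iii), there are points with $x\prec_\lambda x'\prec_\lambda z\prec_\lambda y'\prec_\lambda y$. By Lemma 2.1(ii), there is $k$ such that
$$g(x',\cdot)+1/k\le g(z,\cdot)\le g(y',\cdot)-1/k\quad\text{near }\lambda.\tag{3.2}$$
Having fixed $k$, choose $j,l$ with $\lambda\in V_j\cap V_l$ and
$$c-1/k<g_j(\lambda)\le c,\qquad c'\le g_l(\lambda)<c'+1/k .$$
If $c=-\infty$, take instead $j=-$, and if $c'=+\infty$, take $l=+$.

The inequalities $g_j<g(x',\cdot)$ and $g(y',\cdot)<g_l$ hold at $\lambda$, and hence near $\lambda$ by Lemma 2.1(i). Together with (3.2), they give (3.1) on some $W\in\mathcal W$ with $\lambda\in W\subseteq V_j\cap V_l$. Thus $i=(j,l,W,k)$ belongs to $I$. The chosen point $z_i$ also satisfies (3.1), so $g_i(\lambda)\in G\cap(c,c')$. This contradiction proves the lemma. □

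The next construction combines Urysohn's dyadic scheme with averaging over the bisection points, as in the random distribution functions of Dubins and Freedman [5].

**Lemma 3.2** *If $g$ is order closed and has a separating family, then $g$ has a continuous rescaling.*

*Proof.* *Step 1: weights.* Call a family $(\theta_i)$ of nonnegative continuous functions on an open set $W\subseteq\Lambda$ *admissible* if, for each $\bar\lambda\in W$ and $\eta>0$, there is a finite set $F$ with $\sum_{i\notin F}\theta_i\le\eta$ near $\bar\lambda$. We use the following fact.

(S) If $(\theta_i)$ is admissible and each $w_i:X\times\{\theta_i>0\}\to[0,1]$ is usc, then $\sum_i\theta_iw_i$ is usc on $X\times W$. The same holds for lsc. Here a term is read as $0$ where $\theta_i=0$.

Indeed, each term is semicontinuous where $\theta_i>0$ and continuous at the points where $\theta_i=0$. For $\lambda$ near $\bar\lambda$, the sum is within $\eta$ of a finite sum.

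For an open $V\subseteq\Lambda$, put $\kappa_V(\lambda)=\min\{1,d(\lambda,\Lambda\setminus V)\}$, with $\kappa_\Lambda\equiv1$. Partition $I$ into sets $I^1,I^2,\dots$ that index locally finite families, and let
$$\omega_i=\frac{2^{-m}\kappa_{V_i}}{1+\sum_{j\in I^m}\kappa_{V_j}}\qquad(i\in I^m).$$
This family is admissible, $\sum_i\omega_i\le1$, and $\{\omega_i>0\}=V_i$.

For $a,b\in X$, let $W_{ab}$ be the open set $\{\lambda:a\prec_\lambda b\}$ and write $\kappa_{ab}=\kappa_{W_{ab}}$. On $W_{ab}$ define
$$\theta_{abi}=\frac{\omega_i\,\kappa_{az_i}\kappa_{z_ib}}{\sum_j\omega_j\,\kappa_{az_j}\kappa_{z_jb}} .$$
The denominator is continuous, and it is positive by Definition 3.1. Hence $(\theta_{abi})_i$ is admissible and has sum $1$. Moreover, $\theta_{abi}(\lambda)>0$ implies $a\prec_\lambda z_i\prec_\lambda b$.

*Step 2: bisection.* On $X\times W_{ab}$, let $\alpha^0_{ab}$ be the indicator of $\{(x,\lambda):b\preceq_\lambda x\}$ and $\beta^0_{ab}$ that of $\{(x,\lambda):a\prec_\lambda x\}$. For all pairs $(a,b)$ simultaneously, define
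$$\alpha^{n+1}_{ab}=\sum_i\theta_{abi}\frac{\alpha^n_{az_i}+\alpha^n_{z_ib}}2,\qquad \beta^{n+1}_{ab}=\sum_i\theta_{abi}\frac{\beta^n_{az_i}+\beta^n_{z_ib}}2 .$$
These functions have the following properties.

(a) $\alpha^n_{ab}$ and $\beta^n_{ab}$ are isotone with values in $[0,1]$. Both equal $0$ if $x\preceq_\lambda a$, and both equal $1$ if $b\preceq_\lambda x$.

(b) $0\le\beta^n_{ab}-\alpha^n_{ab}\le2^{-n}$.

(c) $\alpha^n_{ab}$ is usc and $\beta^n_{ab}$ is lsc.

(d) $\alpha^n_{ab}\le\alpha^{n+1}_{ab}$ and $\beta^{n+1}_{ab}\le\beta^n_{ab}$.

Properties (a)–(c) hold for $n=0$. Property (a) passes to $n+1$ because only points $z_i$ strictly between $a$ and $b$ contribute, and (c) passes to $n+1$ by (S). For (b), note that $x\preceq_\lambda z_i$ or $z_i\preceq_\lambda x$. By (a), one of the differences $\beta^n_{z_ib}-\alpha^n_{z_ib}$ and $\beta^n_{az_i}-\alpha^n_{az_i}$ therefore vanishes at $(x,\lambda)$, so the bound is halved. Finally, (d) follows from (a) for $n=0$, and it propagates because the recursion preserves inequalities.

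By (b) and (d), the two sequences converge uniformly to a common limit $u_{ab}$ on $X\times W_{ab}$. By (c), $u_{ab}$ is continuous. It also has the properties in (a).

*Step 3: summation.* The functions $\tau_{ij}=\omega_i\omega_j\kappa_{z_iz_j}$ form an admissible family on $\Lambda$ with sum at most $1$. By (S),
$$h(x,\lambda)=\sum_{i,j}\tau_{ij}(\lambda)\,u_{z_iz_j}(x,\lambda)\tag{3.3}$$
is continuous. It is isotone and has values in $[0,1]$. If $x\prec_\lambda y$, two applications of Definition 3.1 give $i,j$ with $\lambda\in V_i\cap V_j$ and $x\prec_\lambda z_i\prec_\lambda z_j\prec_\lambda y$. The corresponding term of (3.3) vanishes at $x$ and is positive at $y$. So $h(x,\lambda)<h(y,\lambda)$, and $h$ is a rescaling. □

*Proof of Theorem 3.1.* By Lemmas 3.1 and 3.2, it remains to show that the function (3.3) is faithful. Fix $\bar\lambda$ and $\varepsilon>0$, and take an integer $N\ge8/\varepsilon$.

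First consider a single function $u=u_{ab}$ with $\bar\lambda\in W_{ab}$. Since $X$ is connected, there are points $p_0,\dots,p_N$ with $u(p_k,\bar\lambda)=k/N$. As $u$ is isotone, $p_k\prec_{\bar\lambda}p_{k+1}$. By continuity and Lemma 2.1(ii), there are $\delta>0$ and a neighborhood $W\subseteq W_{ab}$ of $\bar\lambda$ on which
$$|u(p_k,\cdot)-k/N|<1/N\quad(k\le N),\qquad g(p_{k+1},\cdot)-g(p_k,\cdot)>\delta\quad(k<N).$$
Let $\lambda\in W$ and $u(x,\lambda)-u(y,\lambda)>4/N$. For $k=\lceil Nu(y,\lambda)\rceil+1$ we have $u(y,\lambda)\le(k-1)/N$ and $(k+2)/N<u(x,\lambda)$. Hence $u(y,\lambda)<u(p_k,\lambda)$ and $u(p_{k+1},\lambda)<u(x,\lambda)$. It follows that $y\prec_\lambda p_k$ and $p_{k+1}\prec_\lambda x$, so $g(x,\lambda)-g(y,\lambda)>\delta$. We have shown that, for all $x,y$ and all $\lambda\in W$,
$$[g(x,\lambda)\le g(y,\lambda)+\delta]\ \Rightarrow\ [u(x,\lambda)\le u(y,\lambda)+\varepsilon/2].\tag{3.4}$$

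By admissibility and the continuity of the $\tau_{ij}$, there is a finite set $F$ of pairs, all with $\tau_{ij}(\bar\lambda)>0$, such that the other $\tau_{ij}$ sum to at most $\varepsilon/2$ near $\bar\lambda$. Apply (3.4) to $u_{z_iz_j}$ for each $(i,j)\in F$, take the smallest $\delta$, and intersect the neighborhoods. Since $\sum\tau_{ij}\le1$, we obtain (2.1). □

**Remark 3.1** The metric of $X$ was not used. Theorem 3.1 holds for every connected topological space $X$ and metrizable $\Lambda$, provided that assumption (ii) is read in the neighborhood form of Lemma 2.1(ii).

The next example uses an uncountable family of disjoint balls, as Estévez and Hervés [8] did to construct a preorder without a utility function. Here each single preorder has a real representation, and the obstruction comes from the parameter.

**Example 3.1** ("wrt id" cannot be dropped). Let $X$ be any connected nonseparable metrizable space and $\Lambda=[0,1]$. We construct an order closed $g$ with no rescaling that is usc in $\lambda$.

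After multiplying $d$ by a constant, we can choose points $p_t$ at mutual distances at least $5$, indexed by an uncountable set $E\subseteq[0,1]$. Put $d_t=d(\cdot,p_t)$ and
$$v_t(x,\lambda)=(d_t(x)-1)^++|\lambda-t|(1+d_t(x)),\qquad v=\min\{1,\inf_{t\in E}v_t\}.$$
We have $v_t\ge1$ where $d_t\ge2$, and a ball of radius $1/2$ meets at most one of the sets $\{d_t<2\}$. So $v$ is continuous. It vanishes exactly at the points $(x,t)$ with $t\in E$ and $d_t(x)\le1$. At these points set $g(x,t)=d_t(x)-1$, and elsewhere set $g=v$.

Let $x\prec_\lambda y$. If $v(x,\lambda)<v(y,\lambda)$, this inequality persists nearby and implies the same one for $g$. Otherwise both values of $v$ are $0$, so $\lambda=t\in E$ and $d_t(x)<d_t(y)\le1$. Near $(x,t)$ and $(y,t)$, we have $g(\cdot,\lambda')=v_t(\cdot,\lambda')$ for $\lambda'\ne t$, and $g(\cdot,t)=d_t-1$. Both are strictly increasing functions of $d_t$, so the strict inequality again persists. Thus $g$ is order closed.

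By connectedness there is $q_t$ with $d_t(q_t)=1$. For distinct $s,t\in E$,
$$g(p_t,t)=-1<0=g(q_t,t)<g(p_s,t).\tag{3.5}$$
Suppose that a rescaling $h$ is usc in $\lambda$. For each $t\in E$, choose a rational $\rho_t$ with $h(p_t,t)<\rho_t<h(q_t,t)$. Choose also a set $U_t\ni t$, from a fixed countable base of $[0,1]$, on which $h(p_t,\cdot)<\rho_t$. Two distinct indices $s,t$ share the same pair $(\rho,U)$. Then $h(p_s,t)<\rho<h(q_t,t)$, contrary to (3.5).

## 4 Disconnected decision spaces.

We now show that on disconnected spaces none of the assumptions on $X$ in Proposition 2.1 can be weakened.

**Theorem 4.1** *Let $X$ be disconnected.*

(i) *If $X$ is not compact, there is $g$ on $X\times[0,1]$, order closed wrt* id*, with the following property. For $K\equiv X$ and every continuous rescaling $h$, some approximating sequence for $\mathrm{QOP}(g,K)$ is not approximating for $\mathrm{QOP}(h,K)$.*

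(ii) *If $X$ is not locally compact, there is $g$ on $X\times[0,1]$, order closed wrt* id*, with no continuous rescaling.*

(iii) *If $X$ is not σ-compact, there are a separable metrizable $\Lambda$ and $g$ on $X\times\Lambda$, order closed wrt* id*, such that no rescaling is lsc in $\lambda$ and none is usc in $\lambda$.*

The three objectives come from one construction. Write $X=A\cup B$ with $A$ and $B$ nonempty, disjoint and open. Let $Z$ and $T$ be nonempty closed subsets of $A\times\Lambda$ whose projections to $\Lambda$ are disjoint. Let $\varphi:A\times\Lambda\to R_+$ be the distance to $Z\cup T$ in the sum metric, and put
$$g=\begin{cases}1&\text{on }T\cup(B\times\Lambda),\\-\varphi&\text{on }(A\times\Lambda)\setminus T.\end{cases}\tag{4.1}$$

**Lemma 4.1** *The objective* (4.1) *is order closed wrt* id.

*Proof.* The function $g$ is continuous at every point outside $T$. Let $x\prec_\lambda y$. Then $x\in A$ and $(x,\lambda)\notin T$. If $(y,\lambda)\notin T$, then $f_g$ is continuous at $(x,y,\lambda)$. If $(y,\lambda)\in T$, then $\lambda$ is not in the projection of $Z$, so $g(x,\lambda)<0$. Moreover $g\ge-\varphi$ on $A\times\Lambda$ and $\varphi(y,\lambda)=0$. In both cases $f_g$ has a positive lower limit at $(x,y,\lambda)$, and Lemma 2.1(ii) applies. □

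*Proof of Theorem 4.1.* In each part we label the two pieces so that $A$ lacks the property in question. Fix $b\in B$. Since $A$ is not compact, we can also fix a sequence $\{a_n\}_{n\ge1}$ in $A$ without cluster points.

(i) Define $g$ by (4.1), with
$$Z=A\times\{0\},\qquad T=\{(a_n,1/n):n\ge1\}.$$
Then $g(x,\lambda)\ge-\lambda$ everywhere. Let $h$ be a continuous rescaling. Since $g(a_n,1/n)=g(b,1/n)$, we have $h(a_n,1/n)=h(b,1/n)$. Choose an irrational $\lambda_n\in(0,1/n)$ so close to $1/n$ that
$$|h(a_n,\lambda_n)-h(b,1/n)|<1/n.$$
As $g(a_n,\lambda_n)\le0\le\inf_Xg(\cdot,\lambda_n)+\lambda_n$, the sequence $\{a_n\}$ is approximating for $g$, corresponding to $\lambda_n\to0$. It is not approximating for $h$, because
$$h(a_n,\lambda_n)-h(a_1,\lambda_n)\to h(b,0)-h(a_1,0)>0 .$$

(ii) Let $a_0\in A$ have no compact neighborhood. For each $n\ge1$, the closed ball of $A$ with center $a_0$ and radius $1/n$ contains a sequence $\{a_{nm}\}_m$ without cluster points. Choose irrational numbers $\lambda_{nm}\in(0,1/n)$ with $\lambda_{nm}\to1/n$ as $m\to\infty$. Take $T$ as in (i) and
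$$Z=\{(a_0,0)\}\cup\{(a_{nm},\lambda_{nm}):n,m\ge1\}.$$
Along a convergent sequence of distinct points of $Z$, the index $n$ tends to infinity, so the limit is $(a_0,0)$. Hence $Z$ is closed, and (4.1) defines $g$.

Suppose that $h$ is a continuous rescaling. Since $g(a_{nm},\lambda_{nm})=0\ge g(a_n,\lambda_{nm})$,
$$h(a_{nm},\lambda_{nm})\ge h(a_n,\lambda_{nm})\longrightarrow h(a_n,1/n)=h(b,1/n)\quad(m\to\infty).$$
For each $n$, choose $m$ with $h(a_{nm},\lambda_{nm})\ge h(b,1/n)-1/n$. Letting $n\to\infty$ gives $h(a_0,0)\ge h(b,0)$. This contradicts $g(a_0,0)=0<1=g(b,0)$.

(iii) We first find a compact metrizable space $Y$ and a closed set $C\subseteq A\times Y$ whose projection $E$ to $Y$ is not σ-compact.

If $A$ is separable, let $Y$ be a metrizable compactification of $A$ and $C=\{(a,a):a\in A\}$. If $A$ is not separable, let $Y=[0,1]$ and let $E\subseteq Y$ be a set of cardinality $\aleph_1$ containing no Cantor set, for instance a subset of a Bernstein set. Every compact subset of $E$ is countable, so $E$ is not σ-compact. Choose points $p_y\in A$, $y\in E$, whose mutual distances have a positive lower bound, and let $C=\{(p_y,y):y\in E\}$.

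Let $Q=\{q_1,q_2,\dots\}$ be the set of rationals in $[0,1]$ and $J=[0,1]\setminus Q$. Define
$$\Lambda=(E\times J)\cup((Y\setminus E)\times Q)\subseteq Y\times[0,1],$$
$$Z=\{(a,(y,t))\in A\times\Lambda:(a,y)\in C\},\qquad T=\bigcup_n\big(\{a_n\}\times\{(y,t)\in\Lambda:t=q_n\}\big).$$
The set $Z$ is closed, and so is $T$, as a locally finite union of closed sets. Their projections are $E\times J$ and $(Y\setminus E)\times Q$, which partition $\Lambda$. Define $g$ by (4.1).

Suppose that a rescaling $h$ is lsc in $\lambda$. For rational $\rho$, the set
$$F_\rho=\{\lambda:h(a,\lambda)\le\rho\text{ for all }a\in A\}\cap\{\lambda:h(b,\lambda)>\rho\}$$
is the intersection of a closed set and an open set, so it is an $F_\sigma$ set in $\Lambda$. If $\lambda\in E\times J$, then $g(\cdot,\lambda)$ attains the maximum $0$ on $A$. So $h(\cdot,\lambda)$ attains on $A$ a maximum smaller than $h(b,\lambda)$, and $\lambda$ belongs to some $F_\rho$. For every other $\lambda$, we have $h(a_n,\lambda)=h(b,\lambda)$ for some $n$, and $\lambda$ belongs to no $F_\rho$. Therefore $E\times J$ is an $F_\sigma$ set in $\Lambda$. That is,
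$$E\times J=\bigcup_m(L_m\cap\Lambda)\tag{4.2}$$
for some compact sets $L_m\subseteq Y\times[0,1]$.

Consider the compact sets $E_{mq}=\{y:(y,q)\in L_m\}$ for $q\in Q$. They lie in $E$. Indeed, a point $y\in E_{mq}\setminus E$ would give $(y,q)\in L_m\cap\Lambda$, contrary to (4.2).

They also cover $E$. For $y\in E$, the closed sets $\{t:(y,t)\in L_m\}$ cover $J$. By Baire's theorem one of them contains an interval, and hence a rational number.

Thus $E$ is σ-compact, a contradiction. Remark 2.1 completes the proof. □

## 5 Classification and the quasioptimization problem (QOP).

We say that a rescaling *retains approximating sequences* if the conclusion of Lemma 2.2(i) holds for it.

**Theorem 5.1** *Let $X$ be a nonempty metrizable space. Let $\Lambda$ range over all metrizable spaces and $g:X\times\Lambda\to R$ over all objectives that are order closed wrt* id.

(i) *Every $g$ has an lsc rescaling if and only if $X$ is connected or σ-compact.*

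(ii) *Every $g$ has a continuous rescaling if and only if $X$ is connected, or is locally compact and σ-compact.*

(iii) *Every $g$ has a continuous rescaling that retains approximating sequences if and only if $X$ is connected or compact. In that case the rescaling can be chosen faithful.*

*Proof.* Sufficiency follows from Theorem 3.1, Proposition 2.1 and Lemma 2.2(i). For necessity, let $X$ be disconnected. If every $g$ has an lsc rescaling, then $X$ is σ-compact by Theorem 4.1(iii). If every $g$ has a continuous one, then $X$ is also locally compact by Theorem 4.1(ii). If every $g$ has a continuous one that retains approximating sequences, then $X$ is compact by Theorem 4.1(i). □

Without the numbers $\varepsilon_n$ of Definition 2.1, exactly the nonseparable spaces are lost from (i) and (ii).

**Theorem 5.2** *If $g$ ranges instead over all order closed objectives, then statements* (i) *and* (ii) *of Theorem 5.1 hold with "connected" replaced by "connected and separable".*

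*Proof.* Let $X$ be connected, with a dense sequence $\{z_i\}$. By Lemma 2.1, the set $\{z:x\prec_\lambda z\prec_\lambda y\}$ is open and nonempty whenever $x\prec_\lambda y$. So the points $z_i$ and the sets $V_i=\Lambda$ form a separating family, and Lemma 3.2 applies. The other sufficient conditions are in Proposition 2.1.

Necessity follows from Theorem 4.1 for disconnected $X$, and from Example 3.1, applied with $-g$, for connected $X$. □

**Remark 5.1** Every closed total preorder on a separable metrizable space has a real representation [4]. Hence Theorem 5.2 also says that, for total preorders on such a space $X$, the conclusion of Levin's theorem holds for all metrizable $\Lambda$ if and only if $X$ is locally compact or connected.

We can now describe the hypothesis of [1], imposed at all parameters, in terms of continuous problems.

**Corollary 5.1** *Let $X$ be compact or connected, for instance a convex subset of a normed space. Then $g$ is order closed wrt* id *if and only if it has a continuous faithful rescaling $h$. For this single $h$ and every constraint map $K$:*

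(i) *$\mathrm{QOP}(g,K)$ and $\mathrm{QOP}(h,K)$ have the same solution map;*

(ii) *if $\mathrm{QOP}(h,K)$ is well-posed at $\bar\lambda$, then so is $\mathrm{QOP}(g,K)$.*

*Proof.* Combine Theorem 5.1(iii) and Lemma 2.2. □

**Example 5.1** (the implication in (ii) cannot be reversed). Let $X=R$, $K\equiv R$ and let $\Lambda$ be a singleton. Put $h_0(x)=|x|e^{-|x|}$, $g(x)=h_0(x)$ for $x\ne0$, and $g(0)=-1$. Then $h_0$ is a continuous faithful rescaling of $g$. The problem $\mathrm{QOP}(g,K)$ is well-posed, since each of its approximating sequences is eventually $0$.

On the other hand, there are $x_n\to0$ with $g(x_n)=g(n)$. For every continuous rescaling $h$ we get $h(n)=h(x_n)\to h(0)=\min h$. So $\mathrm{QOP}(h,K)$ is not well-posed.
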